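# A cube-root law for the number of measurements in the minimax control of collective dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic-cost control of $N$ interacting agents in $\mathbb R^d$ is studied when the state can be measured only $n$ times and the interaction kernel is known only to be symmetric and locally Lipschitz, with values in $[-a,b]$. For fixed $a$, horizon and control penalty, and for $b\ge1$, the relevant scale is $\Lambda=\min\{b^{1/3},N\}$. With $C\Lambda$ equally spaced updates, an open-loop Riccati control attains exactly the best worst-case cost available under continuous observation. If $d\ge2$ and $N\ge d+2$, no deterministic strategy does so for all initial data with fewer than $c\Lambda$ measurements, even if it times them adaptively. In the same range, $n$ measurements lower the worst-case cost by an amount of order $\min\{1,n/\Lambda\}$. For $d\geq2$ and agents sampled from a density with finite variance, $o(\Lambda)$ measurements are asymptotically no better than controlling the mean alone.

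## 1. Introduction

Models of opinion formation, alignment and aggregation describe many agents that exchange information in pairs [7, 8, 14]. With an external control, a basic model of this kind reads

$$\dot v_i=\frac1N\sum_{j=1}^NP(v_i,v_j)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0\in\mathbb R^d,\qquad i=1,\dots,N. \tag{1.1}$$

A feedback law for (1.1) requires the state of every agent at every time. To avoid this, Albi, Herty, Kalise and Segala [1] introduced moment-driven predictive control (MdPC). The Riccati control of a linear model is applied to (1.1) in open loop, and the model is occasionally reset to the measured state. Their estimates use only that $P$ is symmetric with values in $[-a,b]$, and in their experiments a few updates come very close to the closed-loop cost. The estimates do not explain this behaviour, since the open-loop upper bound on the variance is never better than the bound without control. The review [2] relies on the same bound, and [3] treats uncertainty by state feedback.

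Here we ask what a measurement is worth. Given $n$ measurements, what cost can be guaranteed against all such kernels, by any control strategy? Can a finite $n$ be exactly as good as continuous observation?

Fix $a$, the horizon and the control penalty, let $b\ge1$, and set $\Lambda=\min\{b^{1/3},N\}$. For deterministic strategies and locally Lipschitz kernels we obtain the following answers.

- In every dimension, $C\Lambda$ measurements give exactly the minimax cost of continuous observation. The open-loop control of [1] achieves this if its linear model uses the constant kernel $-a$ and the updates are equally spaced (Theorem 4.2).
- For $d\ge2$ and $N\ge d+2$, this number is of optimal order. In the worst case over centred data of unit variance, $n$ measurements save an amount of order $\min\{1,n/\Lambda\}$ compared with no control (Theorem 6.3).
- For $d\ge2$ and agents sampled from any density with finite variance, $o(\Lambda)$ measurements asymptotically give no advantage over steering the mean alone (Theorem 6.4).

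The exponent has a simple interpretation. Attraction can relabel the agents while barely changing their distribution, and this makes the last measurement obsolete. Relabelling in time $\tau$ dissipates a fraction of order $(b\tau)^{-1/2}$ of the variance. In the same time, an informed control removes a fraction of order $\tau$. The two balance at $\tau=b^{-1/3}$.

It is known that intermittent sensing can match continuous sensing in linear-quadratic games [11]; see also [4, 12] for sampled-data $H^\infty$ control. There the disturbance is additive and the admissible gaps are read off a Riccati equation. In (1.1) the uncertainty is multiplicative. Using only the spectral bounds of the interaction matrix, our argument would require order $b^{1/2}$ measurements.

The improvement to $b^{1/3}$ comes from bounding the squared displacement of an attractive system by $C\sqrt{bt}$ times its dissipated variance, uniformly in $N$. We have not found this estimate in the literature. Inequalities between displacement and dissipation appear in the theory of products of projections [10, 15], and total-motion bounds for averaging systems appear in [6]. The relabelling mechanism is the classical counterflow heat exchanger [13].

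Section 2 formulates the problem. Section 3 proves the displacement estimate, and Section 4 applies it to predictive control. Section 5 shows how an opponent's time-dependent weights can be replaced by a single kernel. Section 6 contains the lower bounds and the mean-field limit.

## 2. Control of a multi-agent system from finitely many measurements

On $(\mathbb R^d)^N$ we use $\langle y,z\rangle=\frac1N\sum_i y_i\cdot z_i$ and the associated norm. As in [1], the target is the origin and the cost is

$$J=\int_0^T\big(\|v\|^2+\nu\|u\|^2\big)\,dt,\qquad \nu,T>0 .$$

For $a\ge0$ and $b\ge1$, let $\mathcal K$ be the set of locally Lipschitz kernels satisfying

$$P(v,v_*)=P(v_*,v),\qquad -a\le P(v,v_*)\le b. \tag{A}$$

A *strategy with $n$ measurements* is a deterministic rule of the following form. It reads $v^0$ at $t_0=0$. Having read $v(t_0),\dots,v(t_l)$, it chooses $t_{l+1}\in(t_l,T]$ and a piecewise continuous control on $[t_l,t_{l+1}]$. It must reach $T$ in at most $n$ steps. The rule knows $a$ and $b$, and it may depend on the readings in an arbitrary way. We define

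$$V_n(v^0)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal K}J .$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a,\nu,T$.

### 2.1. Mean and fluctuations

For symmetric weights $p=(p_{ij})$, put $(M(p)v)_i=\frac1N\sum_jp_{ij}(v_j-v_i)$. Along a trajectory, (1.1) is the linear system

$$\dot v=M(p(t))v+u \tag{2.1}$$

with $p_{ij}=P(v_i,v_j)$. Let $m_1$ and $\bar u$ be the averages of $v$ and $u$. Write $x=v-m_1$, $\tilde u=u-\bar u$ and $\sigma=\|x\|$, with initial values $m_1^0,x^0,\sigma_0$. By symmetry,

$$\dot m_1=\bar u,\qquad \dot x=ax+M(\omega)x+\tilde u,\qquad \omega_{ij}=p_{ij}+a\in[0,L],\quad L=a+b .$$

The propagator $\Phi(t,s)$ of $\dot x=M(\omega)x$ is a contraction, and

$$e^{-a(t-t')}x(t)=\Phi(t,t')x(t')+\int_{t'}^te^{-a(s-t')}\Phi(t,s)\tilde u(s)\,ds. \tag{2.2}$$

The cost splits into a part for $(m_1,\bar u)$ and a part for $(x,\tilde u)$. The first does not involve $P$. Its minimum is $S|m_1^0|^2$, where $S=\sqrt\nu\tanh(T/\sqrt\nu)$, and it is attained in open loop.

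### 2.2. Riccati equations and reference costs

For $\theta\in[0,T]$, let $k_\theta$ solve

$$-\dot k_\theta=2ak_\theta+1-\frac1\nu k_\theta^2\,\mathbf 1_{\{t<\theta\}},\qquad k_\theta(T)=0. \tag{2.3}$$

We write $k=k_T$ and $q=k_0$. Then $0<k\le k_\theta\le q$ on $[0,T)$ and $k(0)<q(0)$. The function $k$ is the mean-field coefficient $k_d$ of [1] for $\bar p=-a$, and $q(t)=\int_t^Te^{2a(s-t)}ds$.

**Proposition 2.1.** *For every $n\ge1$,*

$$S|m_1^0|^2+k(0)\sigma_0^2\ \le\ V_n(v^0)\ \le\ S|m_1^0|^2+q(0)\sigma_0^2 .$$

*The lower bound also holds under continuous observation.*

*Proof.* For $P\equiv-a$ the problem is linear-quadratic, and the left side is its minimum over all controls. For the upper bound, control the mean optimally and take $\tilde u=0$. Then (2.2) gives $\sigma(t)\le e^{at}\sigma_0$. ∎

## 3. Displacement and variance estimates

In this section $x$ solves $\dot x=M(\omega(s))x$ on $[0,t]$, with measurable symmetric weights in $[0,L]$. The dissipated variance is

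$$D=\|x(0)\|^2-\|x(t)\|^2=\frac1N\sum_iD_i,\qquad D_i=\int_0^t\frac1N\sum_j\omega_{ij}|x_j-x_i|^2\,ds .$$

Our aim is to bound $\|x(t)-x(0)\|^2$ by a multiple of $D$. Once the weights are given the coordinates decouple, so we may take $d=1$.

### 3.1. Fluxes through quantiles

At each time we rank the agents by their states, breaking ties by label. For $z\in(0,1)$, let $y(z,s)$ be the state of rank $\lceil Nz\rceil$, and put

$$U(z,s)=\int_0^z\big(y(\zeta,s)-y(\zeta,0)\big)\,d\zeta .$$

Suppose $Nz$ is an integer, and let $A$ be the set of the $Nz$ lowest agents at time $s$. The sum of their states is a minimum of finitely many Lipschitz functions. Hence, for almost every $s$,

$$\partial_sU(z,s)=\frac1{N^2}\sum_{i\in A,\ j\notin A}\omega_{ij}(x_j-x_i)\ \ge0. \tag{3.1}$$

This monotonicity is standard; see for instance [9]. It extends to all $z$ by linear interpolation.

Write $U(z)=U(z,t)$, extended by zero outside $(0,1)$, and $y(z)=y(z,t)$. The function $U$ is continuous because the mean is conserved. Expanding the square and integrating by parts gives

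$$D=\int_0^1(U'^2-2yU')\,dz=\mu(\mathbb R),\qquad \mu:=U'^2\,dz+2U\,dy\ \ge0 .$$

Let $m$ divide $N$. We call $z\in\{1/m,\dots,(m-1)/m\}$ a *cut* if $U(z)>0$.

**Lemma 3.1.** *The cuts can be partitioned into classes $I$, with associated intervals $R_I\subset\mathbb R$, so that $y(z,s)\in R_I$ for all $z\in I$ and $s\in[0,t]$, and*

$$\sum_I\Big(|R_I|\sum_{z\in I}2U(z)\Big)^{1/2}\le110\sqrt{mD}. \tag{3.2}$$

*Proof.* We use a critical radius, in the spirit of [16]. For a cut $z$, let $r=r(z)$ be the supremum of the radii satisfying $r\mu((z-r,z+r))\le U(z)^2/4$. Then $0<r<\infty$ and

$$r\,\mu\big((z-r,z+r)\big)\le\frac{U(z)^2}4\le r\,\mu\big([z-r,z+r]\big). \tag{3.3}$$

By Cauchy–Schwarz, $|U-U(z)|\le U(z)/2$ on $(z-r,z+r)$. This interval therefore lies in $(0,1)$, and on it $\mu\ge U(z)\,dy$. So the oscillation of $y$ on it is at most $U(z)/(4r)$.

Let $|z'-z|\le r/2$ and $s\in[0,t]$. Since $y(\cdot,s)$ is nondecreasing and $0\le U(\cdot,s)\le U$,

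$$y(z',s)\le\frac2r\int_{z'}^{z'+r/2}y(\zeta,s)\,d\zeta\le\frac2r\int_{z'}^{z'+r/2}y(\zeta)\,d\zeta+\frac{2U(z')}r .$$

Averaging to the left of $z'$ gives the corresponding lower bound. As $2U(z')\le3U(z)$, all these values $y(z',s)$ lie in one interval of length $7U(z)/r$.

We now form the classes greedily. Among the unassigned cuts, choose a centre $z$ with the largest radius $r$. Its class $I$ consists of the unassigned cuts within distance $r/2$, and $R_I$ is the interval just found. Put $\rho=r+1/m$. The class has at most $m\rho$ elements, so (3.3) gives

$$|R_I|\sum_{z'\in I}2U(z')\le21\,m\rho\,\frac{U(z)^2}{r}\le84\,m\rho\,\mu\big([z-\rho,z+\rho]\big). \tag{3.4}$$

If a centre $z'$ is chosen after $z$, then $r(z')\le r$ and $|z-z'|\ge\max\{r/2,1/m\}$. Thus $\rho+\rho'\le6|z-z'|$, and the intervals $(z-\rho/6,z+\rho/6)$ are disjoint. They lie in $(0,1)$, since $r$ and $1/m$ are both at most $\min\{z,1-z\}$.

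On each of these intervals, the uncentred maximal function $\mu^*$ is at least $\mu([z-\rho,z+\rho])/(2\rho)$. The Hardy–Littlewood inequality $|\{\mu^*>\lambda\}|\le2D/\lambda$ now yields

$$\sum_I\Big(\rho\,\mu([z-\rho,z+\rho])\Big)^{1/2}\le3\sqrt2\int_0^1\sqrt{\mu^*}\,dz\le3\sqrt2\int_0^\infty\min\Big\{1,\frac{2D}{\xi^2}\Big\}d\xi=12\sqrt D .$$

Together with (3.4) and $12\sqrt{84}<110$, this proves (3.2). ∎

### 3.2. Bounds on the displacement

**Proposition 3.2.** *In every dimension, with $C_0=115^2$,*

$$\|x(t)-x(0)\|^2\le K(t)\big(\|x(0)\|^2-\|x(t)\|^2\big),\qquad K(t)=\min\Big\{\frac{Lt}2,\ C_0\sqrt{Lt},\ C_0N\Big\}.$$

*Proof.* The spectrum of $-M(\omega)$ lies in $[0,L]$, so $\|\dot x\|^2\le-\frac L2\frac d{ds}\|x\|^2$. Cauchy–Schwarz gives the constant $Lt/2$.

For the other two constants, fix an integer $m\ge1$. If $m$ does not divide $N$, replace each agent by $m$ identical copies. This changes neither the norms nor the bound on the weights. At each time, split the ranking into $m$ consecutive blocks of equal size.

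An agent with $D_i=0$ does not move. For any other agent put $\eta_i=\sqrt{D_i/(2m)}$. We split the integral $\int_0^t\frac1N\sum_j\omega_{ij}|x_j-x_i|\,ds$, whose integrand dominates $|\dot x_i|$, into three parts.

1. *The agent $j$ is in the block of $i$.* By Cauchy–Schwarz, this part is at most $\sqrt{LtD_i/m}$.
2. *The blocks differ and $|x_j-x_i|>\eta_i$.* This part is at most $D_i/\eta_i$.
3. *The blocks differ and $|x_j-x_i|\le\eta_i$.* We charge the interaction to the upper boundary $z$ of the lower block. Then $y(z,s)$ lies between $x_i(s)$ and $x_j(s)$.

By (3.1), a boundary that is not a cut receives zero charge. Let $\lambda_{i,I}$ be the part of agent $i$'s integral charged to the class $I$. Again by (3.1),

$$\frac1N\sum_i\lambda_{i,I}\le\sum_{z\in I}2U(z). \tag{3.5}$$

This part accrues only while $x_i$ lies in $R_I+[-\eta_i,\eta_i]$. Let $Z$ be the union of these enlarged intervals over the classes with $\lambda_{i,I}>|R_I|+2\eta_i$. The agent must traverse every point between $x_i(0)$ and $x_i(t)$, so

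$$\begin{aligned}|x_i(t)-x_i(0)|&\le|Z|+\int_0^t\mathbf 1_{\{x_i\notin Z\}}|\dot x_i|\,ds\\&\le\sqrt{\frac{LtD_i}m}+\frac{D_i}{\eta_i}+\sum_I\min\{\lambda_{i,I},|R_I|+2\eta_i\}\\&\le\sqrt{\frac{LtD_i}m}+2\sqrt{2mD_i}+\sum_I\sqrt{|R_I|\lambda_{i,I}} .\end{aligned}$$

The last step uses that there are at most $m$ classes. Minkowski's inequality, (3.5) and Lemma 3.1 give

$$\|x(t)-x(0)\|\le\Big(\sqrt{Lt/m}+113\sqrt m\Big)\sqrt D .$$

For $Lt\ge1$, the choice $m=\lfloor\sqrt{Lt}\rfloor$ gives the constant $C_0\sqrt{Lt}$. For $Lt<1$ this constant exceeds $Lt/2$. Finally, for $m=N$ the blocks are single agents and the first part vanishes, which gives $C_0N$. ∎

## 4. Predictive control with finitely many updates

We allow the control of the fluctuations to stop at a time $\theta\le T$, which is useful when measurements are scarce.

**Algorithm 4.1.**

0. Fix $\theta\in(0,T]$, and set $h=\theta/n$ and $t_l=lh$.
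1. Solve (2.3) and set $\kappa=\nu^{-1}k_\theta\mathbf 1_{\{t<\theta\}}$. Let $\bar u$ be the optimal open-loop control of the mean.
2. At each time $t_l$, $0\le l<n$, measure the state and set $w(t_l)=x(t_l)$.
3. Until the next measurement, or until $T$ after the last one, evolve $\dot w=(a-\kappa)w$ and apply $\tilde u=-\kappa w$.

For $\theta=T$ this is the open-loop Riccati control of [1], with two changes. The linear model uses $\bar p=-a$ in place of the value of $P$ at consensus, and the updates are equally spaced.

**Proposition 4.1.** *Let $\bar\kappa=\sup\kappa$ and assume*

$$(e^{\bar\kappa h}-1)\,K(h)\le1. \tag{4.1}$$

*Then, for every $P\in\mathcal K$, Algorithm 4.1 satisfies*

$$\sigma^2(t)\le\sigma_0^2\exp\Big(2at-2\int_0^t\kappa\Big),\qquad J\le S|m_1^0|^2+k_\theta(0)\sigma_0^2 .$$

*Proof.* Let $t_l$ be the last measurement time strictly before $t$. Put

$$\psi(s)=\kappa(s)e^{-\int_{t_l}^s\kappa},\qquad B=\int_{t_l}^t\psi=1-e^{-\int_{t_l}^t\kappa}\in(0,1).$$

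On $[t_l,t]$, the function $\psi$ vanishes after $t_l+h$. Condition (4.1) gives $BK(h)\le1-B$. By (2.2),

$$e^{-a(t-t_l)}x(t)=\int_{t_l}^t\frac{\psi(s)}B\,\Phi(t,s)\big(\Phi(s,t_l)-B\big)x(t_l)\,ds. \tag{4.2}$$

We use the identity

$$\|y-Bx\|^2=(1-B)^2\|x\|^2+B\|y-x\|^2-(1-B)\big(\|x\|^2-\|y\|^2\big),$$

familiar from the theory of averaged operators [5]. Take $x=x(t_l)$ and $y=\Phi(s,t_l)x$ with $s\le t_l+h$. By Proposition 3.2, the last two terms have a nonpositive sum. Hence (4.2) gives

$$\|x(t)\|\le e^{a(t-t_l)}(1-B)\|x(t_l)\|=\|w(t-)\| .$$

In particular, no update increases $\|w\|$, and the variance bound follows. Between updates, (2.3) gives

$$-\frac d{dt}\big(k_\theta\|w\|^2\big)=(1+\nu\kappa^2)\|w\|^2\ge\|x\|^2+\nu\|\tilde u\|^2 .$$

Integrating and adding the cost of the mean completes the proof. ∎

For $\theta=T$, the variance bound is the one that [1, Proposition 3.4] proves for the *closed-loop* control with the same gain.

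**Theorem 4.2.** *There are $c,C>0$, depending only on $a,\nu,T$, with the following properties for all $d$, $N$, $b\ge1$ and $v^0$. If $n\ge C\Lambda$, then*

$$V_n(v^0)=S|m_1^0|^2+k(0)\sigma_0^2, \tag{4.3}$$

*and Algorithm 4.1 with $\theta=T$ is minimax optimal. For every $n\ge1$,*

$$V_n(v^0)\le S|m_1^0|^2+\big(q(0)-c\min\{1,n/\Lambda\}\big)\sigma_0^2. \tag{4.4}$$

*Proof.* We have $\bar\kappa\le q(0)/\nu$ and $L\le(1+a)b$. If $h\le c_1/\Lambda$ with $c_1\le1$, then $hK(h)\le C_0c_1\sqrt{1+a}$. So (4.1) holds when $c_1=c_1(a,\nu,T)$ is small enough.

Take $\theta=\min\{T,c_1n/\Lambda\}$. When $\theta=T$, Propositions 2.1 and 4.1 give (4.3). In general, subtracting the two Riccati equations gives

$$q(0)-k_\theta(0)=\frac1\nu\int_0^\theta e^{2at}k_\theta^2\,dt\ge\frac1\nu\int_0^\theta k^2\,dt\ge c\,\theta ,$$

which proves (4.4). ∎

**Remark 4.3 (Other models).** The proofs above use only that the weights are measurable, symmetric and in $[-a,b]$. They therefore also cover time-dependent kernels, and the velocities of second-order alignment models whose kernel depends on the positions.

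**Remark 4.4 (Moderate interactions).** For moderate $b$, the useful constant in (4.1) is $Lh/2$. When $a=0$ and $\theta=T$ we have $\bar\kappa\le\nu^{-1/2}$.

- For $b=10$, $\nu=10^{-2}$, $T=1$, as in Test 1 of [1], ten measurements suffice, because $(e-1)/2<1$.
- For $b=1$, $\nu=10^{-1}$, $T=3$, as in Test 2, six suffice, because $(e^{\sqrt{10}/2}-1)/4<1$.

## 5. From time-dependent weights to interaction kernels

For the lower bounds, it is convenient to let an opponent choose the weights in (2.1) as functions of time. In the end they must come from one autonomous kernel. A strategy may be discontinuous, so this kernel has to reproduce every measurement exactly.

From now on $d\ge2$ and $N\ge d+2$. A configuration is *generic* if its points are distinct and affinely span $\mathbb R^d$. Let $H$ be the space of centred configurations, and let $Q=(-a,b)^{\binom N2}$.

A *play* on $[0,t]$ consists of a piecewise continuous control, a finite partition of $[0,t]$, weights in $Q$ that are constant on each cell, and the resulting solution of (2.1). For $i\ne j$ put $\gamma_{ij}=(v_i,v_j)\in\mathbb R^{2d}$. At a given time $s$, let $F_{ij}(p,u)$ denote the components $(i,j)$ of $M(p)v(s)+u$. The play is *simple* if the following conditions hold.

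- **(S1)** The map $(i,j,s)\mapsto\gamma_{ij}(s)$ is injective.
- **(S2)** At every interior partition point $s$, and for all $i\ne j$, the origin is outside the convex hull of
$$F_{ij}(p(s-),u(s-)),\qquad F_{ij}(p(s+),u(s-)),\qquad F_{ij}(p(s+),u(s+)).$$
- **(S3)** The configuration $v(t)$ is generic and, if $t>0$, all velocities $\dot\gamma_{ij}(t-)$ are nonzero.

An interval $[t',t'']$ between partition points is *regular* if, for fixed $v(t')$ and $u$, the map from the weights on its cells to $x(t'')\in H$ has surjective differential at the weights of the play.

**Lemma 5.1.** *Consider a simple play on $[0,t']$. On $[t',t'']$, prescribe a piecewise continuous control and piecewise constant weights in $[-a,b]$. After an arbitrarily small $L^1$ change of these new weights, and for a suitable partition, the extended play is simple and $[t',t'']$ is regular.*

*Proof.* We may assume that the prescribed weights lie in $Q$.

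*Step 1: regularity and genericity.* Replace the weights on $[t',t'+\delta]$ and $[t'+\delta,t'+2\delta]$ by constants $p^1$ and $p^2$. Put $\mathcal E_\delta(p^1,p^2)=x(t'+2\delta)$. This map is defined and real analytic for all real weights. As $\delta\to0$,

$$\mathcal E_\delta(p^1/\delta,p^2/\delta)\to e^{M(p^2)}e^{M(p^1)}x(t')\qquad\text{in }C^1_{\rm loc}.$$

On the zero-sum vectors of $\mathbb R^N$, the operator $e^{M(p)}$ ranges over all symmetric positive definite operators. Every operator with distinct positive eigenvalues is a product of two of these, since $R\Delta R^{-1}=(R\Delta R^\top)(RR^\top)^{-1}$. Such operators form an open set, and $x(t')$ has rank $d$. So the image of the limit map has interior in $H$.

By Sard's theorem, the limit map has a point with surjective differential. The same then holds for $\mathcal E_\delta$ when $\delta$ is small. By analyticity, $\mathcal E_\delta$ is a submersion almost everywhere.

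The nongeneric elements of $H$ form a finite union of manifolds of codimension at least $\min\{d,N-d\}\ge2$. The backward flow is locally Lipschitz in time and state. Hence the values of $x(t'+2\delta)$ that lead to a nongeneric state by time $t''$ form a null set.

For small $\delta$ and almost every $(p^1,p^2)\in Q^2$, the trajectory is therefore generic on all of $[t',t'']$, and this interval is regular. Both properties persist under refinement of the partition and small changes of the weights.

*Step 2: removing intersections.* We use the following observation. Let $G(\vartheta,p)$ be locally Lipschitz, with $\vartheta$ in a $\sigma$-compact subset of $\mathbb R^2$, and let $\partial_pG$ be continuous and of rank at least 3. Then $G(\cdot,p)$ has no zero for almost every $p$. Indeed, a compact set of parameters $\vartheta$ is covered by $O(\eta^{-2})$ squares of side $\eta$, and each square locally excludes a set of $p$ of measure $O(\eta^3)$.

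If $v$ is generic, the linear map $\pi\mapsto((M(\pi)v)_i,(M(\pi)v)_j)$ has rank at least 3. To see this, take $v_{j'}$ off the line through $v_i$ and $v_j$. The image contains the independent vectors

$$(v_{j'}-v_i,\,0),\qquad(0,\,v_{j'}-v_j),\qquad(v_j-v_i,\,v_i-v_j).$$

Fix a compact neighbourhood $\mathcal C$ of the trajectory, consisting of generic configurations. Consider a cell $[s,s']$ with constant weights $p$ and a given state $v(s)\in\mathcal C$. The variation $Y=\partial_pv[\pi]$ satisfies $Y(s)=0$ and

$$\dot Y=M(p)Y+M(\pi)v=M(\pi)v(s)+O(s'-s)|\pi| .$$

After a sufficiently fine refinement of the partition, each of the following functions therefore has $p$-derivative of rank at least 3:

- $\gamma_{ij}(\tau)-\gamma_{ij}(\tau')$, for $s\le\tau'<\tau\le s'$;
- $\gamma_{ij}(\tau)-\gamma_{i'j'}(\tau')$, for $0\le\tau'\le s<\tau\le s'$;
- $\dot\gamma_{ij}(s'-)$;
- $\alpha\dot\gamma_{ij}(s-)+\lambda F_{ij}(p,u(s-))+(1-\lambda)F_{ij}(p,u(s+))$, for $\alpha\ge0$ and $\lambda\in[0,1]$, if $s>0$.

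We also take the cells so short that, within each one, different agents stay in disjoint balls.

Now treat the cells in chronological order. On each, choose $p$ so that none of the listed functions vanishes. By the observation, $p$ can be taken as close to its previous value as we wish. The trajectory then stays in $\mathcal C$ and regularity is preserved. The first two items give (S1), and the third gives (S3). The third and fourth together give (S2). ∎

**Lemma 5.2.** *Consider a simple play on $[0,T]$ and times $0=t_0<\dots<t_{n'}=T$ such that every $[t_l,t_{l+1}]$ is regular. For each $\varepsilon>0$ there is a Lipschitz kernel $P\in\mathcal K$ with the following property. The solution of (1.1) with the same datum and control equals the play at every $t_l$, and stays within $\varepsilon$ of it on $[0,T]$.*

*Proof.* Let $\pi$ be a small perturbation of the weights that is constant on each cell. Replace $p+\pi$ by its forward average $\frac1\eta\int_t^{t+\eta}(p+\pi)$, extending it constantly beyond $T$.

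As $\eta\to0$, the resulting maps $\pi\mapsto(x(t_1),\dots,x(t_{n'}))$ converge uniformly to the map without averaging. The differential of the latter at $0$ is block triangular with surjective diagonal blocks, so it is surjective. Restrict $\pi$ to a complement of its kernel. Brouwer's theorem then gives $\pi_\eta\to0$ for which all $x(t_l)$ keep their original values. The mean does not depend on the weights.

Denote the resulting weights and curves by $p^\eta$ and $\gamma^\eta_{ij}$. The weights are Lipschitz in time and lie in $Q$. They vary only on the intervals $[s-\eta,s]$ that precede interior partition points $s$. The curves converge uniformly to $\gamma_{ij}$.

By (S2), there are $\delta,\beta>0$ and unit vectors $\zeta_{ij,s}$ such that, for all small $\eta<\delta$,

$$\zeta_{ij,s}\cdot\dot\gamma^\eta_{ij}\ge\beta\qquad\text{a.e. on }(s-3\delta,s+3\delta). \tag{5.1}$$

We claim that, for small $\eta$, the assignment $\gamma^\eta_{ij}(t)\mapsto p^\eta_{ij}(t)$ is well defined and Lipschitz. Compare two triples $(i,j,t)$ and $(i',j',t')$.

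If the pairs differ, or if $|t-t'|\ge\delta$, the two points are a fixed positive distance apart, by (S1) and compactness. In the remaining case, either the two weights are equal, or both times lie in one of the intervals in (5.1). The points are then at least $\beta|t-t'|$ apart. This proves the claim.

Extend the assignment to a Lipschitz function on $\mathbb R^{2d}$, truncate it to $[-a,b]$, and symmetrize. Since $p^\eta_{ij}=p^\eta_{ji}$, the prescribed values are unchanged. The perturbed trajectory solves (1.1) for this kernel, and the solution is unique. ∎

## 6. Lower bounds and the mean-field limit

### 6.1. Relabelling by attraction

Let $X:\mathbb R/\mathbb Z\to\mathbb R^d$ be a trigonometric polynomial with zero mean, and let $A$ bound both $|X|$ and $|X''|$. Let $m$ be an integer with $\deg X<m\le\Lambda/2$, and write $X_j=X(j/m)$.

Choose $2m$ disjoint groups $G_j^\pm$, $j\in\mathbb Z_m$, each of $g=\lfloor N/(2m)\rfloor\ge N/(4m)$ agents. For $r\in\mathbb Z_m$, let $\phi^r$ be the configuration equal to $X_{j\pm r}$ on $G_j^\pm$ and to zero on the remaining agents. These configurations are centred, and

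$$\|\phi^r\|=\|\phi^0\|\le A,\qquad\sum_{r\in\mathbb Z_m}\phi^r=0. \tag{6.1}$$

**Lemma 6.1.** *Let $\tau=2/m$. For any $r,r'\in\mathbb Z_m$ there are piecewise constant symmetric weights $\omega_{ij}\in[0,b]$ on $[0,\tau]$ such that*

$$\|\Phi(\tau,0)^\top\phi^{r'}-\phi^r\|\le2A/m .$$

*Proof.* A *round of type $r$* lasts $2/m^2$. For every $j$, it connects each agent of $G_j^+$ to each agent of $G^-_{j+2r+4}$ with weight $Nm^2\ln2/(4g)\le m^3\le b$. All other weights vanish.

The propagator $E_r$ of this round is a symmetric contraction. If a configuration is constant on groups, $E_r$ preserves the sum and halves the difference of each matched pair. In $\phi^r$, a matched pair carries values $(X_i,X_{i+4})$ with $i=j+r$. These become

$$\Big(\tfrac34X_i+\tfrac14X_{i+4},\ \ \tfrac14X_i+\tfrac34X_{i+4}\Big).$$

By Taylor's formula, the new values are within $3A/(2m^2)$ of $X_{i+1}$ and $X_{i+3}$, respectively. Hence $\|E_r\phi^r-\phi^{r+1}\|\le3A/(2m^2)$.

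The product $E_{r-1}\cdots E_{r'+1}E_{r'}$, with indices modulo $m$, has fewer than $m$ factors. It therefore maps $\phi^{r'}$ to within $2A/m$ of $\phi^r$. Running the rounds in the order $r-1,\dots,r'$ makes this product equal to $\Phi^\top$. Any remaining time is filled with zero weights. ∎

### 6.2. Bounds for arbitrary strategies

**Proposition 6.2.** *Let $d\ge2$, $N\ge d+2$, and let $v^0$ be generic. For $X$, $m$ and groups as above,*

$$V_n(v^0)\ge S|m_1^0|^2+q(0)\big(\sigma_0^2-\|x^0-\phi^0\|^2\big)-C_A(1+\sigma_0)\frac nm ,$$

*where $C_A$ depends only on $a,\nu,T,A$.*

*Proof.* Fix a strategy, and define

$$W_r(t)=q(t)\Big(2e^{at}\langle x(t),\phi^r\rangle-e^{2at}\|\phi^0\|^2\Big).$$

The bracket is at most $\|x\|^2$, and $\dot q+2aq=-1$. So, whenever $\omega=0$,

$$\|x\|^2+\dot W_r\ge2qe^{at}\langle\tilde u,\phi^r\rangle. \tag{6.2}$$

We construct a simple play against the strategy, together with indices $r_l$, starting from $r_0=0$. On each measurement interval we require

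$$\int_{t_l}^{t_{l+1}}\big(\|x\|^2+\nu\|\tilde u\|^2\big)dt\ge W_{r_l}(t_l)-W_{r_{l+1}}(t_{l+1})-\frac{C_A}m\big(1+\|x(t_l)\|\big). \tag{6.3}$$

Suppose the play is built up to $t_l$. The strategy then determines $t_{l+1}$ and the control on $[t_l,t_{l+1}]$.

*Case $t_{l+1}-t_l\le\tau$.* Take $\omega=0$ and $r_{l+1}=r_l$. Young's inequality gives $2qe^{at}\langle\tilde u,\phi^{r_l}\rangle+\nu\|\tilde u\|^2\ge-C_A$. So (6.3) follows from (6.2).

*Case $t_{l+1}-t_l>\tau$.* By (6.1), we can choose $r_{l+1}$ such that

$$\int_{t_l+\tau}^{t_{l+1}}qe^{at}\langle\tilde u,\phi^{r_{l+1}}\rangle\,dt\ge0. \tag{6.4}$$

On $[t_l,t_l+\tau]$ use the weights of Lemma 6.1 with $r=r_l$ and $r'=r_{l+1}$. Afterwards take $\omega=0$. By (2.2),

$$e^{-a\tau}\langle x(t_l+\tau),\phi^{r_{l+1}}\rangle\ge\langle x(t_l),\phi^{r_l}\rangle-\frac{2A}m\|x(t_l)\|-A\int_{t_l}^{t_l+\tau}\|\tilde u\|\,dt .$$

The coefficients in $W_r$ are Lipschitz in time, and $q\ge0$. Young's inequality therefore gives

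$$W_{r_{l+1}}(t_l+\tau)\ge W_{r_l}(t_l)-\frac{C_A}m\big(1+\|x(t_l)\|\big)-\nu\int_{t_l}^{t_l+\tau}\|\tilde u\|^2dt .$$

Integrating (6.2) over $[t_l+\tau,t_{l+1}]$ and using (6.4), we again obtain (6.3).

In either case, apply Lemma 5.1 to the weights $p=\omega-a$. The extended play is simple and $[t_l,t_{l+1}]$ is regular. If the change of weights is small enough, (6.3) still holds with $C_A$ increased by one.

After at most $n$ steps we reach $T$. We sum (6.3), noting that $W_r(T)=0$ and $W_0(0)=q(0)(\sigma_0^2-\|x^0-\phi^0\|^2)$. If $\nu\int_0^T\|\tilde u\|^2\le q(0)\sigma_0^2$, then (2.2) gives $\sup_t\|x\|\le C\sigma_0$. The fluctuation cost is then at least $W_0(0)-C_A(1+\sigma_0)n/m$. Otherwise the control cost alone exceeds $W_0(0)$. In both cases the mean costs at least $S|m_1^0|^2$.

Finally, take the kernel given by Lemma 5.2. By induction on $l$, the strategy run against this kernel reads the same states and issues the same control as in the play. Its cost is arbitrarily close to that of the play. ∎

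Let $\mathcal V_n$ be the supremum of $V_n(v^0)$ over the data with $m_1^0=0$ and $\sigma_0=1$. Without control, the corresponding worst-case cost is $q(0)$.

**Theorem 6.3 (The value of $n$ measurements).** *There are $c,C>0$, depending only on $a,\nu,T$, such that for all $d\ge2$, $N\ge d+2$, $b\ge1$ and $n\ge1$,*

$$c\min\Big\{1,\frac n\Lambda\Big\}\le q(0)-\mathcal V_n\le C\min\Big\{1,\frac n\Lambda\Big\},\qquad\Lambda=\min\{b^{1/3},N\}.$$

*Moreover, the least $n$ for which (4.3) holds for all $v^0$ lies between $c\Lambda$ and $C\Lambda$.*

*Proof.* The left inequality is (4.4). For the right one, note that $q(0)-\mathcal V_n\le q(0)$, so we may assume $\Lambda\ge4$. Take $m=\lfloor\Lambda/2\rfloor\ge\max\{2,\Lambda/4\}$ and

$$X(z)=R(\cos2\pi z,\sin2\pi z,0,\dots,0),\qquad R=\sqrt{N/(2mg)}\in[1,\sqrt2].$$

Then $\|\phi^0\|=1$, and $A$ can be taken to be an absolute constant. Generic configurations are dense in the unit sphere of $H$. Letting $v^0\to\phi^0$ in Proposition 6.2 gives $\mathcal V_n\ge q(0)-Cn/\Lambda$.

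If (4.3) holds for all data, then $\mathcal V_n=k(0)<q(0)$, which forces $n\ge c\Lambda$. Theorem 4.2 gives the other bound. ∎

### 6.3. Mean-field limit

The obstruction does not depend on the special datum used in the last proof.

**Theorem 6.4.** *Let $d\ge2$. Let $v_1^0,v_2^0,\dots$ be independent samples from a probability density $g^0$ with mean $m_1[g^0]$ and finite variance $\sigma^2[g^0]$. Keep $a,\nu,T$ fixed and let $N\to\infty$, with $b=b_N\ge1$ and $n=n_N\ge1$. Almost surely,*

$$\lim_{N\to\infty}V_n(v^0)=S\,|m_1[g^0]|^2+\sigma^2[g^0]\cdot\begin{cases}k(0)&\text{if }n\ge C\Lambda\text{ for all large }N,\\ q(0)&\text{if }n/\Lambda\to0,\end{cases}$$

*where $C$ is the constant of Theorem 4.2.*

*Proof.* The first case follows from (4.3) and the law of large numbers. The upper bound in the second case follows in the same way from Proposition 2.1.

For the lower bound, fix $\varepsilon>0$. The centred version of $g^0$ is the law of some function in $L^2(\mathbb R/\mathbb Z;\mathbb R^d)$. A suitable partial Fourier sum $X$ of this function has zero mean, and its law is within $\varepsilon$ of the centred $g^0$ in the quadratic Wasserstein distance.

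Take $m=\lfloor\sqrt{n\Lambda}\rfloor$. Then $m\to\infty$, $n/m\to0$ and $m/\Lambda\to0$. In particular $m/N\to0$, so the agents outside the groups form a vanishing fraction.

In the Wasserstein distance, the empirical measure of $\phi^0$ converges to the law of $X$. That of $x^0$ converges almost surely to the centred $g^0$. An optimal coupling of two $N$-point empirical measures can be taken to be a permutation. We can therefore choose the groups so that $\limsup\|x^0-\phi^0\|\le\varepsilon$.

Almost surely, $v^0$ is generic for all $N\ge d+2$. It remains to apply Proposition 6.2 and let $\varepsilon\to0$. ∎

**Concluding remarks.** For the kernel class (A) in dimension $d\ge2$, with $N\ge d+2$, measurements reduce the worst-case cost in proportion to their number until it reaches order $\min\{b^{1/3},N\}$. Beyond that point they bring no further gain. A Riccati control with equally spaced updates already uses the optimal order of measurements.

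The lower bounds concern deterministic strategies. They use kernels that need not be radial and whose Lipschitz constants are not uniformly bounded. We do not know the optimal number of measurements for $d=1$, for radial kernels, or under a prescribed Lipschitz bound. Theorem 4.2 gives an upper bound in all three cases.
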